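# Accelerated gossip in networks of unknown dimension with random communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each agent of a network holds a sample from a common distribution and estimates its mean by exchanging values with its neighbors. Berthier, Bach and Gaillard showed that, in spectral dimension $d$, a Jacobi polynomial iteration has mean square error at most $t^{-d+o(1)}$ after $t$ rounds, against $t^{-d/2}$ for simple gossip. Their iteration is tuned to $d$ and needs every link to work in every round. We remove both requirements. One linear iteration, which does not depend on $d$ and stores five numbers per agent, has error $O(t^{-d})$ under synchronous communications, random link failures and asynchronous pairwise communications. The bounds are non-asymptotic and cover finite and infinite graphs. When the links are random and $d>3$, the bound at a single vertex uses the dimension assumption on a ball around that vertex. The bound on the network-wide error needs no such uniformity. The rate is optimal on grids and supercritical percolation clusters of every dimension, where the randomness of the links contributes only a lower-order term.

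## 1. Introduction

In the gossip problem, each vertex $v$ of a graph holds an observation $\xi_v$, and the vertices average their observations by communicating along the edges. When the observations are i.i.d., the mean square error (MSE) at a vertex measures how many of them it has effectively averaged. On a $d$-dimensional grid, about $t^d$ observations are within reach after $t$ rounds, so the best possible MSE is of order $t^{-d}$. Simple gossip [BGPS06] is diffusive and only gives $t^{-d/2}$.

Berthier, Bach and Gaillard [BBG20a, Theorem 6.1] closed this gap. On a graph of spectral dimension $d_s$, their Jacobi polynomial iteration with parameter $d_s$ satisfies
$$\limsup_{t\to\infty}\frac{\ln \mathrm{MSE}}{\ln t}\le -d_s .$$
Berthier and Li [BL22] later found the exact constant on lattices. Bounds without sub-polynomial loss are also known for Jacobi methods under power-law spectral conditions [Bra87, VY24]. All these results tune the coefficients to the dimension, or to an upper bound on it, and all use an exact product by the gossip matrix in each round.

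Gossip, however, is often used when links fail or agents wake up at random times. The asynchronous case is listed as open in [BL22, Section 3.6]. For asynchronous simple gossip, the known rate is $t^{-d/2}$, up to a logarithm in [BBG20b]; see also [QS23]. The continuized acceleration of Even et al. [EBB+21] is asynchronous, but its guarantee for gossip depends on the spectral gap and is void on an infinite grid. Its gap-free version [EBB+21, Theorem 4(1)] has a bound of order $t^{-2}$, whatever the dimension. In stochastic least squares, sampling noise makes the Jacobi schedule diverge, and the accelerated rates of [Yar25], obtained with infinite memory in a different noise model, are slower than $t^{-2}$. To our knowledge, no asynchronous gossip iteration was known to reach $O(t^{-d})$ on $\mathbb Z^d$ for any $d\ge2$.

In this paper, we give such an iteration. Let $\hat L$ be the random Laplacian of the exchanges that take place in the current round, and fix an integer $m\ge4$. Set $y^0=\xi$. Phase $j=1,2,\dots$ lasts $T_j=m2^j$ rounds and computes
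$$
\begin{aligned}
&x^0=y^{j-1},\qquad z^0=0,\\
&x^{s+1}=x^s+\tfrac1m\big(z^s-\hat Lx^s\big),\qquad z^{s+1}=z^s-\tfrac1m\hat Lx^s,\\
&y^j=\frac1{T_j}\sum_{s=0}^{T_j-1}x^s .
\end{aligned}\tag{1.1}
$$
The estimate $\hat x^t$ after $t$ rounds is the output of the last completed phase. We call (1.1) the *restarted wave iteration*.

We prove that its MSE is $O((m/t)^d)$ in dimension $d$, for all $d$ simultaneously, provided $m$ is at least a constant times the noise level of the links. If $m$ grows slowly with $j$, the iteration has no parameter at all and keeps the same exponent. With perfect links, the adaptation to $d$ is elementary. The main work is to show that the noise, which the iteration feeds back into itself, does not cap the rate.

We only consider linear iterations in which all agents use the same deterministic coefficients. Protocols with identifiers and per-neighbor buffers can instead emulate synchronous rounds [Awe85]. Their memory grows with the degree, and each emulated round waits for all neighbors.

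Several ingredients are borrowed. The analysis through polynomials and spectral measures comes from [BBG20a], and the damped wave picture from [BL22]. Writing functions of a Laplacian as time averages of waves is classical [CGT82]. So are iterate averaging [PJ92], blocks of geometrically growing length [dST21, VY24], and the fast decay of dyadic products of sinc functions [JW35]. We split the error into signal and noise as is usual for stochastic least squares [BM13], and we measure the noise with effective resistances as in [HBM19, EBB+21].

**Outline of the paper.** Section 2 describes the communication model. Section 3 explains the design of (1.1). Section 4 states the upper and lower bounds and applies them to grids and percolation clusters. The proofs are in the appendices.

## 2. Problem setting

Let $G=(V,E)$ be a connected, locally finite graph with $n\ge2$ vertices. We allow $n=\infty$, with $1/\infty=0$. The ball of radius $t$ around $v$ is $B_t(v)$. The observations $\xi_v$ are i.i.d. with law $\nu$, mean $\mu$ and variance $\operatorname{var}\nu\in(0,\infty)$.

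A *gossip matrix* $W$ is a symmetric stochastic matrix whose off-diagonal entries $W_e=W_{v,w}$ are positive exactly on the edges $e=\{v,w\}$. Let $\delta_v$ be the indicator of $v$, and let $b_e=\delta_v-\delta_w$, with an arbitrary orientation. The Laplacian
$$L=I-W=\sum_{e\in E}W_e\,b_eb_e^\top$$
is self-adjoint on $\ell^2(V)$, with spectrum in $[0,2]$.

**Definition 2.1 (Spectral measures, dimension and resistance).** Let $\sigma_v$ and $\sigma_e$ be the spectral measures of $L$ at $\delta_v$ and $b_e$. Thus $\int\phi\,\mathrm d\sigma_v=\langle\delta_v,\phi(L)\delta_v\rangle$, and $\sigma_v(\{0\})=1/n$. The *spectral dimension* at $v$, when the limit exists and is finite, and the *effective resistance* of $e$ are
$$d_s=2\lim_{\lambda\to0}\frac{\ln\sigma_v([0,\lambda])}{\ln\lambda},\qquad R_e=\int\lambda^{-1}\,\mathrm d\sigma_e(\lambda).$$

By [BBG20a, Proposition 5.5], this $d_s$ equals the spectral dimension defined there through return probabilities. We have $1\le R_e\le1/W_e$ (Lemma A.1).

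**Definition 2.2 (Random communications).** In round $t$, each edge $e$ receives a random weight $\omega_{t,e}$. If the agents send the values $x$, agent $v$ learns only
$$(\hat L_tx)_v=\sum_{w\sim v}\omega_{t,\{v,w\}}(x_v-x_w).$$
The families $\omega_1,\omega_2,\dots$ and $\xi$ are independent, and $\mathbb E\,\omega_{t,e}=W_e$. The communications have *noise level* $\rho$ if, for all $t$ and all finitely supported $(c_e)_{e\in E}$,
$$\operatorname{var}\Big(\sum_ec_e\,\omega_{t,e}\Big)\le\rho\sum_e\frac{W_e}{R_e}\,c_e^2 .\tag{2.1}$$

This definition covers three standard models.

**Synchronous gossip.** Here $\omega_{t,e}=W_e$ and $\rho=0$. This is the setting of [BBG20a].

**Link failures.** Each link works independently with probability $q$ in each round. Its weight is $W_e/q$ if it works and $0$ otherwise. Since $W_eR_e\le1$, we can take $\rho=(1-q)/q$ on every graph.

**Asynchronous gossip.** Each edge $e$ is activated at the times of an independent Poisson process of rate $W_e$. As in [EBB+21], the agents share a clock. They keep $x$ fixed during $[t-1,t)$. At each activation of $\{v,w\}$, agent $v$ adds $x_v-x_w$ to an accumulator, and $w$ does the symmetric operation.

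Then $\omega_{t,e}$ is Poisson with mean $W_e$, and we can take $\rho=\sup_eR_e\le\sup_e1/W_e$. This noise level need not grow with the degree. In a $\Delta$-regular graph with $W_e=1/\Delta$, if adjacent vertices have at least $c\Delta$ common neighbors, then $R_e\le2/c$ (Lemma A.1).

In all three models, an agent running (1.1) stores $x_v$, $z_v$, a running sum, an accumulator and its last output. Each message is one real number.

## 3. Design of the restarted wave iteration

Write $\eta=1/m$. Throughout, $C$ denotes an absolute constant and $C_k$, $C_d$ denote constants depending only on their index. Their values may change from line to line.

### 3.1. Adapting to the dimension

Suppose that $\hat L=L$. A phase of (1.1) is then an Euler scheme with step $\eta$ for the equation $\ddot x+L\dot x+Lx=0$, run for a time $2^j$. An eigenvector with small eigenvalue $\lambda$ oscillates at frequency about $\sqrt\lambda$. Averaging over the phase therefore reduces it by a factor of order $2^j\sqrt\lambda$, once this factor exceeds $1$.

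To make this precise, define the polynomials
$$U_0=0,\qquad U_1=1,\qquad U_{s+1}=(2-\eta\lambda)U_s-(1-\eta\lambda+\eta^2\lambda)U_{s-1},$$
and set $F_j=U_{T_j}/T_j$ and $P_J=F_1\cdots F_J$, with $P_0=1$.

**Proposition 3.1.** *With synchronous communications, $y^J=P_J(L)\xi$. Moreover $F_j(0)=1$ and $\deg F_j<T_j$. For $\lambda\in[0,2]$ and every integer $k\ge1$,*
$$F_j(\lambda)^2\le\min\Big(1,\frac2{4^j\lambda}\Big)\le\frac3{1+4^j\lambda},\qquad P_J(\lambda)^2\le\frac{C_k}{(1+4^J\lambda)^k}.$$

See Appendix A.2 for a proof. A Jacobi polynomial decays like one fixed power of $t^2\lambda$, which has to be chosen according to $d$. The product $P_J$ decays faster than every power, because its last $k$ factors all work at comparable scales.

### 3.2. Controlling the noise

Three features make (1.1) robust. First, the noise on an edge is proportional to the difference of $x$ across it, and the damping term $L\dot x$ dissipates exactly these differences. Within a phase, the gain of the feedback loop is at most $3\rho/m$. Second, averaging over phase $j$ reduces the variance of the noise by a further factor of order $2^{j}$. The feedback between phases thus becomes arbitrarily weak, so it cannot cap the exponent. Third, the noise of early phases is filtered by all later phases. Appendix B turns these observations into estimates.

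## 4. Performance guarantees in graphs of spectral dimension $d$

Given $d>0$ and $A\ge1$, consider the following condition on a probability measure $\sigma$ on $[0,2]$:
$$\sigma((0,\lambda])\le A\lambda^{d/2}\qquad\text{for all }\lambda>0.\tag{D}$$

**Theorem 4.1.** *Let the communications have noise level $\rho$, and run (1.1) with an integer $m\ge\max(4,6\rho)$. Let $d>0$, $A\ge1$ and $t\ge1$.*

1. *Assume that $\sigma_v$ satisfies* (D). *If $d>3$ and $\rho>0$, assume also that $\sigma_w$ satisfies* (D) *for all $w\in B_t(v)$. Then*
$$\mathbb E\big[(\hat x^t_v-\mu)^2\big]\le(\operatorname{var}\nu)\Big(\frac1n+C_dA^2\Big(\frac mt\Big)^d\Big).$$
2. *Assume that $G$ is finite and that the eigenvalue distribution $\frac1n\sum_v\sigma_v$ of $L$ satisfies* (D). *Then, with $\bar\xi=\frac1n\sum_v\xi_v$,*
$$\frac1n\,\mathbb E\big\|\hat x^t-\bar\xi\mathbf 1\big\|_2^2\le(\operatorname{var}\nu)\,C_dA\Big(\frac mt\Big)^d.$$

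See Appendix C for a proof. The algorithm uses neither $d$ nor $A$. Condition (D) at all vertices is the assumption under which [BBG20b] obtains the exponent $d/2$ for asynchronous simple gossip.

Theorem 4.1 follows from a bound that holds on every graph. Let $J$ be the number of phases completed after $t$ rounds, and let $\tau=2^J$. Phase $J$ ends at round $m(2^{J+1}-2)$, so
$$\frac t{4m}<\tau\le\frac t{2m}+1 .$$
Define
$$h_k(v,\tau)=\int_{(0,2]}\frac{\mathrm d\sigma_v(\lambda)}{(1+\tau^2\lambda)^k},\qquad S_t(v)=\int_{(0,2]}P_J^2\,\mathrm d\sigma_v .$$
By Proposition 3.1, $S_t(v)\le C_kh_k(v,\tau)$ for every $k$.

**Theorem 4.2.** *Let the communications have noise level $\rho$, and let $m\ge\max(4,6\rho)$. For all $v$ and $t\ge1$,*
$$\mathbb E\big[(\hat x^t_v-\mu)^2\big]=(\operatorname{var}\nu)\Big(\frac1n+S_t(v)+N_t(v)\Big),$$
*where $N_t(v)\ge0$ satisfies, for every integer $k\ge1$,*
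$$N_t(v)\le C_k\,\frac\rho m\,\tau\,h_1(v,\tau)\,\min\Big(\tau^{-2},\ \max_{w\in B_t(v)}h_k(w,\tau)\Big).\tag{4.1}$$
*If $G$ is finite, then also*
$$\sum_vN_t(v)\le C_k\,\frac\rho m\,\frac1\tau\sum_vh_k(v,\tau).\tag{4.2}$$

See Appendix B for a proof. The term $S_t$ is the error with perfect links, and $N_t$ is the whole cost of the randomness.

In [BBG20a], the exponent $d_s$ is shown to be optimal when it equals the volume growth exponent. The next proposition shows that, on every graph, it is optimal among linear iterations whose polynomials stay bounded on $[0,2]$.

**Proposition 4.3.** *Let $x^t$ satisfy $\mathbb E[x^t\mid\xi]=P(L)\xi$, where $\deg P\le t$, $P(0)=1$ and $|P|\le M$ on $[0,2]$. Then*
$$\mathbb E\big[(x^t_v-\mu)^2\big]\ge\frac{\operatorname{var}\nu}4\,\sigma_v\Big(\Big[0,\frac1{2Mt^2}\Big]\Big).$$

See Appendix D for a proof. A linear iteration with deterministic scalar coefficients has a polynomial conditional mean, because the rounds are independent. If its coefficients do not depend on the network and its MSE is uniformly bounded, then $P$ is bounded. Indeed, on two vertices with $W_e=\lambda/2$, the MSE is at least $(\operatorname{var}\nu)(1+P(\lambda)^2)/2$.

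We can now state the result in the form of [BBG20a, Theorem 6.1]. The *parameter-free* iteration is (1.1) with $m$ replaced by $m_j=j+3$ in phase $j$.

**Corollary 4.4.** *Assume that $G$ has spectral dimension $d_s$ at $v$ and that the noise level $\rho$ is finite. If $d_s>3$ and $\rho>0$, assume also that for each $d\in(0,d_s)$ all the $\sigma_w$ satisfy* (D) *with a common constant. Then the parameter-free iteration satisfies*
$$\lim_{t\to\infty}\frac{\ln\mathbb E[(\hat x^t_v-\mu)^2]}{\ln t}=-d_s .$$

See Appendix D for a proof.

**Application to the grid.** Here the dependence on the quality of the links is also optimal, even among protocols that use routing and unlimited memory.

**Corollary 4.5.** *Let $G=\mathbb Z^d$ and $W_e=1/(2d)$. Consider either link failures with success probability $q$, or asynchronous gossip, in which case set $q=1/(2d)$. With $m=\lceil6/q\rceil$,*
$$\mathbb E\big[(\hat x^t_v-\mu)^2\big]\le C_d(\operatorname{var}\nu)(qt)^{-d}.$$
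*Conversely, consider any protocol that communicates through the same active links and outputs a linear combination of the observations, with weights independent of $\xi$ and summing to one. Its MSE at time $t$ is at least $\frac12(\operatorname{var}\nu)(1+24dqt)^{-d}$.*

**Application to percolation clusters.** These graphs contain arbitrarily long induced paths, so (D) does not hold uniformly in the vertex. Theorem 4.2 still gives the exact order in every dimension.

**Corollary 4.6.** *Let $G$ be the infinite cluster of supercritical bond percolation on $\mathbb Z^d$, $d\ge2$, with parameter $p$, and let $W_e=1/(2d)$. Let the communications have noise level $\rho$, and let $m\ge\max(4,6\rho)$. There is a constant $C(d,p,m)$ such that, almost surely on $\{v\in G\}$ and for all large $t$,*
$$(2t+1)^{-d}\le\frac{\mathbb E[(\hat x^t_v-\mu)^2\mid G]}{\operatorname{var}\nu}\le C(d,p,m)\,t^{-d}.$$
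*Moreover, almost surely on this event, $N_t(v)/S_t(v)=O((\ln t)/t)$.*

See Appendix E for the proofs. The last statement includes the grid, for which $p=1$. It says that the MSE with random links is asymptotically equivalent to the MSE of the same iteration with perfect links.

## 5. Conclusion

The rate $t^{-d}$ requires neither knowledge of the dimension nor synchronous and reliable links. Averaging a damped wave over phases of doubling length deals with both issues, with constant memory per agent.

Some limitations remain. The agents need a common clock. We have not optimized the constants, and we claim no gain over the tuned Jacobi iteration when $d$ is known and the links are perfect. Finally, for random links and $d>3$, we do not know whether condition (D) at $v$ alone is enough for the bound at $v$.

## Appendix A. Toolbox

### A.1. Resistances and a Grönwall inequality

**Lemma A.1.** *We have $1\le R_e\le1/W_e$. In particular $\sigma_e(\{0\})=0$, and for every measurable $\phi\ge0$,*
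$$\int\phi\,\mathrm d\sigma_e\le R_e\sup_{0<\lambda\le2}\lambda\phi(\lambda).\tag{A.1}$$
*If all edge weights equal $1/\Delta$ and the endpoints of $e$ have at least $c\Delta$ common neighbors, then $R_e\le2/c$.*

*Proof.* The measure $\sigma_e$ has mass $2$ and lives on $[0,2]$, so $R_e\ge1$. Suppose that $\langle b_e,f\rangle^2\le r\langle f,Lf\rangle$ for all $f\in\ell^2(V)$. For $f=(L+u)^{-1}b_e$ with $u>0$, we have $\langle f,Lf\rangle\le\langle b_e,f\rangle$, hence $\langle b_e,f\rangle\le r$. Letting $u\downarrow0$ gives $R_e\le r$.

Keeping only the edge $e$ in $\langle f,Lf\rangle$ allows $r=1/W_e$. In the last statement, each path of length two between the endpoints contributes at least $\langle b_e,f\rangle^2/(2\Delta)$, which allows $r=2/c$. Finally, (A.1) follows from $\phi=(\lambda\phi)\lambda^{-1}$. ∎

**Lemma A.2.** *Let $a,b\ge0$. If nonnegative reals satisfy $Z_J\le a+b\sum_{i=0}^{J-1}2^{-i}Z_i$ for all $J\ge0$, then $Z_J\le a\exp(2b)$.*

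*Proof.* By induction, the right-hand side is at most $a\prod_{i<J}(1+b2^{-i})$. ∎

### A.2. The polynomials of one phase

Let
$$\mathsf M(\lambda)=\begin{pmatrix}1-\eta\lambda&\eta\\-\eta\lambda&1\end{pmatrix},\qquad \alpha_s=(1,0)\,\mathsf M^s\binom10,\qquad\beta_s=(1,0)\,\mathsf M^s\binom11,$$
and let $Q_{j,l}=T_j^{-1}\sum_{s<l}\beta_s$.

**Lemma A.3.** *Let $\eta\le1/4$ and $\lambda\in(0,2]$.*

1. $\sum_{s<l}\alpha_s=U_l$, $\ |U_l|\le\min\big(l,\frac{\sqrt2}{\eta\sqrt\lambda}\big)$, *and* $\alpha_s^2\le2$.
2. $|Q_{j,l}|\le6\cdot2^j/(1+4^j\lambda)$ *for $j\ge1$ and $0\le l\le T_j$.*
3. $\eta\lambda^2\sum_{s\ge0}\beta_s^2\le3$.

*Proof.* (1) The matrix $\mathsf M$ has trace $2-\eta\lambda$ and determinant $1-\eta\lambda+\eta^2\lambda$. So $\alpha_s$ and $\beta_s$ satisfy the same recurrence as $U_s$. Comparing the values at $s=0,1$ gives
$$\alpha_s=U_{s+1}-U_s,\qquad\beta_s=\alpha_s+\eta U_s .$$
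The eigenvalues of $\mathsf M$ are $\chi=1-\eta\lambda/2+i\eta\sqrt{\lambda-\lambda^2/4}$ and $\bar\chi$. They satisfy
$$|\chi|\le1,\qquad|\chi-1|=\eta\sqrt\lambda,\qquad\operatorname{Im}\chi\ge\eta\sqrt{\lambda/2}.$$
The bounds now follow from
$$U_l=\frac{\operatorname{Im}\chi^l}{\operatorname{Im}\chi}=\sum_{r<l}\chi^r\bar\chi^{\,l-1-r},\qquad\alpha_s=\frac{\operatorname{Im}(\chi^s(\chi-1))}{\operatorname{Im}\chi}.$$

(2) We have $Q_{j,l}=T_j^{-1}(U_l+\eta\sum_{s<l}U_s)$ and $\eta T_j=2^j$. The bound $|U_s|\le s$ gives $|Q_{j,l}|\le1+2^{j-1}\le2^j$. Summing the geometric series gives
$$\Big|\sum_{s<l}U_s\Big|\le\frac2{|\chi-1|\operatorname{Im}\chi}\le\frac{2\sqrt2}{\eta^2\lambda}.$$
Hence $4^j\lambda|Q_{j,l}|\le2^j(\sqrt{2\lambda}+2\sqrt2)\le5\cdot2^j$. Add the two bounds.

(3) Consider the quadratic form
$$\mathcal Q(x,z)=x^2-\eta xz+\Big(\frac1\lambda-\frac{\eta(1-\eta)}2\Big)z^2 .$$
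It is nonnegative, since the coefficient of $z^2$ is at least $3/8\ge\eta^2/4$. Let $(x',z')=(x+\eta z-\eta\lambda x,\ z-\eta\lambda x)$. When we expand $\mathcal Q(x',z')-\mathcal Q(x,z)$, the terms in $xz$ and $z^2$ cancel, and
$$\mathcal Q(x',z')-\mathcal Q(x,z)=-\eta\lambda(1-\eta)\Big(2-\eta\lambda+\frac{\eta^2\lambda}2\Big)x^2\le-\eta\lambda x^2 .$$
Summing along the orbit of $(1,1)$ gives $\eta\lambda\sum_s\beta_s^2\le\mathcal Q(1,1)\le1+1/\lambda\le3/\lambda$. ∎

These bounds extend to $\lambda=0$ by continuity.

*Proof of Proposition 3.1.* With perfect links, phase $j$ has $x^s=\alpha_s(L)y^{j-1}$, so $y^j=F_j(L)y^{j-1}$. The recurrence gives $U_s(0)=s$ and $\deg U_s<s$. The bound on $F_j$ is Lemma A.3(1). If $J\ge k$, bound each of the last $k$ factors of $P_J^2$ by $3\cdot4^k/(1+4^J\lambda)$ and the others by $1$. If $J<k$, use $P_J^2\le1$ and $1+4^J\lambda\le4^k$. ∎

### A.3. Propagation across phases

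For $1\le j\le J$, let
$$K_{j,J}(\lambda)=\frac{4^j\lambda}{(1+4^j\lambda)^2}\prod_{i=j+1}^JF_i(\lambda)^2 .$$
For $J\ge0$, let $\psi_{k,J}(\lambda)=(1+4^J\lambda)^{-k}\mathbf 1_{\{\lambda>0\}}$.

**Lemma A.4.** *On $[0,2]$:*

1. $K_{j,J}\le1$ *and* $\lambda K_{j,J}\le4^{-J}$;
2. *if $j<J-k$, then $K_{j,J}\le C_k4^{j-J}\psi_{k,J}$;*
3. *if $j\ge J-k$, then $K_{j,J}\le4^k\psi_{1,J}$.*

*Proof.* The first factor of $K_{j,J}$ vanishes at $0$. It is bounded by each of $1/4$, $4^j\lambda$ and $(1+4^j\lambda)^{-1}$, and all other factors are at most $1$. This gives $K_{j,J}\le1$, item (3), and the second bound of (1) for $j=J$. For $j<J$, use $\lambda K_{j,J}\le\lambda F_J^2/4\le4^{-J}$.

For (2), bound the first factor by $4^{j-J}(1+4^J\lambda)$. Then bound each of the $k+1$ factors $F_{J-k}^2,\dots,F_J^2$ by $3\cdot4^k/(1+4^J\lambda)$. ∎

## Appendix B. Proof of Theorem 4.2

The iteration is linear and preserves constant vectors, so we may assume $\mu=0$ and $\operatorname{var}\nu=1$. Set $\varepsilon=\eta\rho\le1/6$. We write $x^{j,s},z^{j,s}$ for the iterates of phase $j$.

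### B.1. Preliminaries

We may assume that $\omega_{\cdot,e}=W_e$ outside a finite set of edges $E_0$. For (4.2), take $E_0=E$. For the statements at a vertex $v$ and a time $t$, let $E_0$ be the set of edges with both endpoints in $B_t(v)$. Replacing the other weights by their means does not change $\hat x^t_v$ and preserves (2.1). Once $E_0$ is fixed, we let $J\ge0$ be arbitrary.

Let $\zeta^{j,s}=\eta(L-\hat L)x^{j,s}$, where $\hat L$ is the Laplacian of the corresponding round. Then
$$\binom{x^{j,s+1}}{z^{j,s+1}}=\mathsf M(L)\binom{x^{j,s}}{z^{j,s}}+\binom{\zeta^{j,s}}{\zeta^{j,s}}.$$
Solving this recursion gives
$$x^{j,s}=\alpha_s(L)y^{j-1}+\sum_{r<s}\beta_{s-1-r}(L)\zeta^{j,r}.\tag{B.1}$$
Averaging over $s$ and composing the phases gives
$$y^J=P_J(L)\xi+\sum_{j=1}^J\theta^{j,J},\qquad\theta^{j,J}=\sum_{r<T_j}\big(Q_{j,T_j-1-r}F_{j+1}\cdots F_J\big)(L)\,\zeta^{j,r}.\tag{B.2}$$

Test vectors $f$ are deterministic and finitely supported. Polynomials in $L$ preserve finite support, and all coordinates of the iterates are square integrable by induction. Each $\zeta^{j,r}$ has mean zero given $\xi$ and the earlier rounds. So, after pairing with $f$, the terms of (B.1) are orthogonal in $L^2$, and so are the terms of (B.2). This proves the identity in the theorem, with
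$$N_t(v)=\sum_{j=1}^J\mathbb E\big[(\theta^{j,J}_v)^2\big].$$

Next,
$$\langle f,\zeta^{j,s}\rangle=\eta\sum_{e\in E_0}(W_e-\omega_e)\langle b_e,x^{j,s}\rangle\langle b_e,f\rangle .$$
Applying (2.1) conditionally on the past gives
$$\mathbb E\langle f,\zeta^{j,s}\rangle^2\le\eta\varepsilon\sum_{e\in E_0}\frac{W_e}{R_e}\,\mathbb E\big[\langle b_e,x^{j,s}\rangle^2\big]\,\langle b_e,f\rangle^2 .\tag{B.3}$$
Define
$$g_{j,s}=\max_{e\in E_0}\frac{\mathbb E\langle b_e,x^{j,s}\rangle^2}{R_e},\qquad g_j=\max_{s<T_j}g_{j,s}.$$
The right-hand side of (B.3) is at most $\eta\varepsilon\,g_{j,s}\langle f,Lf\rangle$. By Lemma A.3(2) and $\eta T_j=2^j$,
$$\mathbb E\langle f,\theta^{j,J}\rangle^2\le36\,\varepsilon\,2^jg_j\,\langle f,K_{j,J}(L)f\rangle .\tag{B.4}$$
Consequently $\mathbb E\langle f,y^J\rangle^2\le\langle f,\Phi_J(L)f\rangle$, where
$$\Phi_J=P_J^2+36\,\varepsilon\sum_{j=1}^J2^jg_jK_{j,J}.$$

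### B.2. Stability within a phase

Let $\Gamma_J=\max_{e\in E_0}R_e^{-1}\int\Phi_J\,\mathrm d\sigma_e$. Pair (B.1), for phase $J+1$, with $b_e$. Orthogonality gives
$$\mathbb E\langle b_e,x^{J+1,s}\rangle^2\le\int\alpha_s^2\Phi_J\,\mathrm d\sigma_e+\eta\varepsilon\Big(\max_{r<s}g_{J+1,r}\Big)\int\lambda\sum_{r<s}\beta_r^2\,\mathrm d\sigma_e,$$
where an empty maximum is $0$. By Lemma A.3(1), Lemma A.3(3) and (A.1),
$$g_{J+1,s}\le2\Gamma_J+3\varepsilon\max_{r<s}g_{J+1,r}.\tag{B.5}$$
Since $3\varepsilon\le1/2$, induction on $s$ yields
$$g_{J+1}\le4\Gamma_J .\tag{B.6}$$

### B.3. A bound valid on every graph

We have $\lambda P_J^2\le2\cdot4^{-J}$, including for $J=0$. By (B.6), (A.1) and Lemma A.4(1),
$$g_{J+1}\le4\sup_\lambda\lambda\Phi_J\le4^{1-J}\Big(2+6\sum_{j=1}^J2^jg_j\Big).$$
So $Z_J=4^Jg_{J+1}$ satisfies $Z_J\le8+48\sum_{i<J}2^{-i}Z_i$. Lemma A.2 gives
$$g_j\le C4^{-j}.\tag{B.7}$$

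Fix $k$. Call a phase $j\in\{1,\dots,J\}$ *old* if $j<J-k$, and *recent* otherwise. By (B.7) and Lemma A.4(2),
$$\sum_{j\text{ old}}2^jg_jK_{j,J}\le C_k\sum_{j\le J}2^j4^{-J}\psi_{k,J}\le C_k2^{-J}\psi_{k,J}.\tag{B.8}$$
There are at most $k+1$ recent phases, and we use Lemma A.4(3) for them. When $J$ is the number of phases completed at time $t$, (B.4) therefore gives
$$N_t(v)\le C_k\,\varepsilon\Big(\tau^{-1}h_k(v,\tau)+\tau\,h_1(v,\tau)\max_{j\text{ recent}}g_j\Big).\tag{B.9}$$
By (B.7), the maximum is at most $C_k\tau^{-2}$. Since $h_k\le h_1$, we get $N_t(v)\le C_k\varepsilon\tau^{-1}h_1(v,\tau)$. This is the first bound in (4.1).

### B.4. Improving the bound on the recent phases

Let $H_J=\max_{w\in B_t(v)}h_k(w,2^J)$. Then $H_J>0$ and $H_{J-1}\le4^kH_J$. Both endpoints of an edge $e\in E_0$ are in $B_t(v)$, so the triangle inequality gives
$$\int\psi_{k,J}\,\mathrm d\sigma_e=\big\|\psi_{k,J}(L)^{1/2}b_e\big\|^2\le4H_J .$$

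We bound $\Gamma_J$ again. By Proposition 3.1 and (B.8), the term $P_J^2$ and the old phases contribute at most $C_k\psi_{k,J}$ to $\Phi_J$ on $(0,2]$. As $R_e\ge1$, they contribute at most $C_kH_J$ to $\Gamma_J$. For the recent phases we use (A.1) and Lemma A.4(1). Then (B.6) gives
$$g_{J+1}\le C_kH_J+C\,2^{-J}\sum_{j\text{ recent}}g_j .$$

Set $Z_J=g_{J+1}/H_J$. For recent $j$, we have $g_j=Z_{j-1}H_{j-1}\le C_kZ_{j-1}H_J$. Hence
$$Z_J\le C_k+C_k\sum_{i<J}2^{-i}Z_i .$$
By Lemma A.2, $Z_J\le C_k$, so $g_j\le C_kH_J$ for all recent $j$.

Now (B.9) gives $N_t(v)\le C_k\varepsilon\,(\tau^{-1}+\tau h_1(v,\tau))H_J$. Finally, $\sigma_v((0,2])\ge1/2$ and $1+\tau^2\lambda\le3\tau^2$, so $\tau^{-1}\le6\tau h_1(v,\tau)$. This completes the proof of (4.1).

### B.5. The sum over a finite graph

Let $G$ be finite and $E_0=E$. For a real function $\phi$, sum (B.3) over $f=\phi(L)\delta_w$, $w\in V$, and apply (A.1). This gives
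$$\mathbb E\|\phi(L)\zeta^{j,s}\|^2\le\eta\varepsilon\,\sup_\lambda\big(\lambda\phi^2\big)\ \mathbb E\langle x^{j,s},Lx^{j,s}\rangle .\tag{B.10}$$
Define
$$Y_J=\mathbb E\langle y^J,Ly^J\rangle,\qquad D_j=\sum_{s<T_j}\mathbb E\langle x^{j,s},Lx^{j,s}\rangle,\qquad\bar H_J=\sum_vh_k(v,2^J).$$
Insert (B.1) in $D_j$, and apply (B.10) with $\phi^2=\lambda\sum_{r<T_j}\beta_r^2$. By Lemma A.3, $D_j\le2T_jY_{j-1}+3\varepsilon D_j$. Hence $D_j\le4T_jY_{j-1}$.

Let $a\in\{0,1\}$. By (B.2), (B.10), Lemma A.3(2) and Lemma A.4(1),
$$\mathbb E\|L^{a/2}\theta^{j,J}\|^2\le36\,\eta\varepsilon D_j\sup_\lambda\lambda^aK_{j,J}\le144\,\varepsilon\,2^j4^{-aJ}Y_{j-1}.$$
We use this for $j\ge J-k-1$. For the other phases, sum (B.4) over $f=L^{a/2}\delta_w$ and apply (B.8) with $k+1$ in place of $k$. Since $\lambda^a\psi_{k+1,J}\le4^{-aJ}\psi_{k,J}$, we obtain
$$\sum_{j=1}^J\mathbb E\|L^{a/2}\theta^{j,J}\|^2\le C_k\,\varepsilon\,2^{-J}4^{-aJ}\Big(\bar H_J+\sum_{j=\max(1,J-k-1)}^J4^JY_{j-1}\Big).\tag{B.11}$$

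The quantity $Y_J$ is the left-hand side for $a=1$, plus $\operatorname{Tr}(LP_J(L)^2)$. By Proposition 3.1 with $k+1$, this trace is at most $C_k4^{-J}\bar H_J$. Using $\bar H_{J-1}\le4^k\bar H_J$, we see that $Z_J=4^JY_J/\bar H_J$ satisfies
$$Z_J\le C_k+C_k\sum_{i<J}2^{-i}Z_i .$$
By Lemma A.2, $Z_J\le C_k$. The parenthesis in (B.11) is therefore at most $C_k\bar H_J$, and the case $a=0$ is (4.2). ∎

## Appendix C. Proof of Theorem 4.1

If $\sigma$ satisfies (D) and $k>d/2$, Fubini's theorem gives
$$\int_{(0,2]}\frac{\mathrm d\sigma}{(1+\tau^2\lambda)^k}=\int_0^\infty\frac{k\,\sigma((0,u/\tau^2])}{(1+u)^{k+1}}\,\mathrm du\le A\tau^{-d}\int_0^\infty\frac{k\,u^{d/2}}{(1+u)^{k+1}}\,\mathrm du,\tag{C.1}$$
and the last integral is finite. Take $k=\lfloor d/2\rfloor+1$. Since $\tau>t/(4m)$, it is enough to prove the bounds with $\tau^{-d}$ in place of $(m/t)^d$.

(1) By (C.1), $S_t(v)\le C_dA\tau^{-d}$. If $\rho=0$, then $N_t(v)=0$ and we are done. Otherwise, note that (D) implies the same condition for every exponent $d'\in[0,d]$, because $A\ge1$ and $\sigma_v$ has mass one.

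If $d<3$, apply (C.1) with $k=1$ and $d'=\max(d-1,0)<2$. The first bound in (4.1) gives $N_t(v)\le C_dA\tau^{-1-d'}\le C_dA\tau^{-d}$.

If $d\ge3$, then
$$h_1(v,\tau)\le\tau^{-2}\int_0^\infty\frac{\sigma_v((0,\lambda])}{\lambda^2}\,\mathrm d\lambda\le\tau^{-2}\int_0^\infty\frac{\min(1,A\lambda^{3/2})}{\lambda^2}\,\mathrm d\lambda\le3A\tau^{-2}.$$
For $d=3$, the first bound in (4.1) gives $N_t(v)\le CA\tau^{-3}$. For $d>3$, the second bound and (C.1) give $N_t(v)\le C_dA^2\tau^{-d-1}$.

(2) Since $\langle\mathbf 1,\hat Lx\rangle=0$, the coordinates of $z$ always sum to zero, and the average of $\hat x^t$ is $\bar\xi$. Thus
$$\|\hat x^t-\mu\mathbf 1\|^2=\|\hat x^t-\bar\xi\mathbf 1\|^2+n(\bar\xi-\mu)^2 .$$
Taking expectations, Theorem 4.2 gives
$$\mathbb E\|\hat x^t-\bar\xi\mathbf 1\|^2=(\operatorname{var}\nu)\sum_v\big(S_t(v)+N_t(v)\big)\le C_k(\operatorname{var}\nu)\sum_vh_k(v,\tau).$$
Apply (C.1) to $\frac1n\sum_v\sigma_v$. ∎

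## Appendix D. Proofs of Proposition 4.3 and Corollary 4.4

### D.1. Proof of Proposition 4.3

By Jensen's inequality conditionally on $\xi$, the MSE is at least $(\operatorname{var}\nu)\int P^2\,\mathrm d\sigma_v$. Markov's inequality for polynomials says that a polynomial of degree at most $t$, bounded by $M$ on an interval of length $2$, has derivative bounded by $Mt^2$ there. So $P\ge1/2$ on $[0,1/(2Mt^2)]$. ∎

### D.2. Proof of Corollary 4.4

Now $\eta_j=1/m_j\le1/4$ and $T_j=m_j2^j$. If $J\ge1$ phases are complete at time $t$, then $2^J\le t\le(J+4)2^{J+2}$. Hence $\ln\tau/\ln t\to1$.

Lemma A.3 applies to each phase with its own step, and $\eta_jT_j=2^j$ still holds. So Proposition 3.1 and Lemma A.4 are unchanged. In Sections B.1–B.4, the factor $\varepsilon$ of phase $j$ becomes $\varepsilon_j=\rho/m_j\le\rho$.

Apart from the values of the constants, the smallness of $\varepsilon$ was used there only to pass from (B.5) to (B.6). That step remains valid when $m_j\ge6\rho$. In the other phases, $T_j$ is bounded in terms of $\rho$, and iterating (B.5) gives
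$$g_j\le2T_j(1+3\rho)^{T_j}\,\Gamma_{j-1}.$$
So (B.6) holds in all phases with a constant depending only on $\rho$. It follows that (4.1) holds with $C_k\rho/m$ replaced by a constant depending only on $k$ and $\rho$. Also, $N_t(v)=0$ if $\rho=0$.

In particular the MSE is bounded, which is the required upper bound when $d_s=0$. If $d_s>0$, then $n=\infty$, and $\sigma_v$ satisfies (D) for each $d\in(0,d_s)$ with some $A$. The argument of Appendix C bounds the MSE by $O(\tau^{-d})$, so the limit superior is at most $-d_s$.

Finally, $\mathbb E[\hat x^t\mid\xi]=P_J(L)\xi$ by (B.2). Proposition 4.3 with $M=1$ shows that the limit inferior is at least $-d_s$. ∎

## Appendix E. Proofs of Corollaries 4.5 and 4.6

### E.1. Proof of Corollary 4.5

By Fourier transform, every $\sigma_w$ is the law of $\frac1d\sum_i(1-\cos u_i)$, with $u$ uniform on $[-\pi,\pi]^d$. Since $1-\cos u_i\ge2u_i^2/\pi^2$, condition (D) holds with $A=C_d$. In both models $\rho\le1/q$, and $m\le7/q$. Theorem 4.1 gives the upper bound.

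For the lower bound, let $l=\lceil12dqt\rceil$. An observation at distance at least $l$ can reach $v$ only if some self-avoiding path of length $l$ ending at $v$ has its edges active at increasing times up to $t$. In both models, a given path has this property with probability at most $(qt)^l/l!\le(3qt/l)^l$. There are at most $(2d)^l$ paths, so the total probability is at most $2^{-l}\le1/2$.

On the complementary event, the output involves at most $(2l-1)^d\le(1+24dqt)^d$ observations. Its weights sum to one, so by the Cauchy–Schwarz inequality their squares sum to at least $(1+24dqt)^{-d}$. ∎

### E.2. Proof of Corollary 4.6

In this proof, constants may depend on $d$, $p$ and $m$. Let $\mathsf A$ and $\mathsf D$ be the adjacency and degree matrices of $G$, so that $L=(\mathsf D-\mathsf A)/(2d)$. Let $\tilde L=I-\mathsf D^{-1}\mathsf A$. Then $\pi_s(w)=\exp(-s\tilde L)_{w,w}$ is the return probability of the continuous-time simple random walk on $G$.

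We use the following result of Barlow [Bar04, Theorem 1 and (0.5)]. There are random variables $\Theta_w$, almost surely finite on $\{w\in G\}$, and constants $C,c,\kappa>0$ such that
$$\pi_s(w)\le Cs^{-d/2}\ \text{ for }s\ge\max(1,\Theta_w),\qquad\mathbb P(w\in G,\ \Theta_w\ge t)\le C\exp(-ct^\kappa).$$
By a union bound and the Borel–Cantelli lemma, almost surely $\Theta_w\le t$ for all $w\in B_t(v)$ and all large $t$.

We transfer this estimate to $L$. The diagonal matrix $\Lambda=I+\tau^2\mathsf D/(2d)$ satisfies $\Lambda\ge(1+\tau^2)\mathsf D/(2d)$. Hence, entry by entry,
$$0\le(I+\tau^2L)^{-1}=\sum_{r\ge0}\Big(\Lambda^{-1}\frac{\tau^2\mathsf A}{2d}\Big)^r\Lambda^{-1}\le\frac{2d}{1+\tau^2}\sum_{r\ge0}\Big(\frac{\tau^2\,\mathsf D^{-1}\mathsf A}{1+\tau^2}\Big)^r=2d\,(I+\tau^2\tilde L)^{-1}.$$
Taking $k$-th powers gives
$$h_k(w,\tau)\le(2d)^k\int_0^\infty\frac{u^{k-1}\exp(-u)}{(k-1)!}\,\pi_{\tau^2u}(w)\,\mathrm du .$$

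Take $k=d$ and split the integral at $u=t/\tau^2$. For large $t$,
$$\max_{w\in B_t(v)}h_d(w,\tau)\le C\big((t/\tau^2)^d+\tau^{-d}\big)\le Ct^{-d}.$$
Take $k=1$ and use $d\ge2$:
$$h_1(v,\tau)\le C\tau^{-2}\Big(1+\Theta_v+\int_1^\infty\exp(-s/\tau^2)\,\frac{\mathrm ds}s\Big)=O(\tau^{-2}\ln\tau).$$
Proposition 3.1 and (4.1) now give $S_t(v)\le Ct^{-d}$ and $N_t(v)=O(t^{-d-1}\ln t)$.

For the lower bound we follow [BBG20a, Proposition 6.3]. The vector $P_J(L)\delta_v$ is supported in $B_t(v)$, and its entries sum to one. By the Cauchy–Schwarz inequality,
$$S_t(v)=\|P_J(L)\delta_v\|^2\ge|B_t(v)|^{-1}\ge(2t+1)^{-d}.$$
Both statements follow. ∎
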